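# Distributed State Estimation over Directed Graphs: Messages of Size $N^{1-\varepsilon}$ Can Cost a Polynomial Factor in Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long the messages of a near-optimal distributed filter must be. Forwarding every measurement is optimal, but for $N$ scalar sensors it takes messages of size $N$. We prove that this exponent cannot be lowered on worst-case directed graphs, even for a scalar plant, identical sensors and a known topology. For every $\varepsilon\in(0,1)$ there is a very small $\delta>0$ such that, for all large $N$, some strongly connected graph has a set of at least $N^{1-\varepsilon}$ nodes with two properties. Four steps of measurement forwarding bring these nodes within a factor $1+o(1)$ of the centralized error variance. Every filter whose fusion step number times message size is at most $N^{1-\varepsilon}$ has at least $N^{\delta}$ times the centralized variance at almost all of them. The bound covers linear filters with real messages and arbitrary nonlinear filters with messages counted in bits. Versions are proved for bounded degrees, for a slow random walk with one fusion step per sample, and for even diameter $D\ge6$ with at most $3D/2-3$ steps.

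**Index Terms.** Distributed filter, directed graph, message size, double counting, lower bound.

## I. Introduction

Sensor networks are accurate because they average many independent measurement errors. Distributed state estimation tries to obtain this benefit at every node through local communication. Its cost is governed by the number of fusion steps per sample and by the size of a message.

Most distributed filters exchange a summary whose size depends only on the state dimension. Olfati-Saber [1] combined local Kalman updates with consensus, and Cattivelli and Sayed [2] used diffusion. Battistelli et al. [3], [4] ran consensus on information vectors. Lyu et al. [5] took a different route on directed graphs. Each of their nodes transmits an estimate of the measurement of every sensor, and the gap to the centralized filter decays exponentially in the fusion step number. Their messages grow linearly with the network, which raises the question of whether such growth is necessary.

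The closest negative results concern exact optimality. Sayin et al. [6] showed that forwarding time-stamped measurements is optimal, and that exchanging local estimates matches it on trees but not on a four-node cycle. Hendrickx et al. [7] found a graph on which scalar linear iterations cannot compute the exact average in as many steps as the diameter. Other lower bounds treat averaging with a one-dimensional node state [8], computation over noisy channels [9], estimation through a shared blackboard [10], and the loss caused by delay alone [11]. A recent discussion of communication requirements for observers is given in [12].

To our knowledge, none of these results excludes a filter with state-sized messages that is within a constant factor of optimal on every directed graph. Excluding it involves three difficulties:

1. All nodes want the same sum, so the quantity that has to cross a cut is a single number.
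2. A designer who knows the graph can cancel doubly counted measurements with negative weights, or can use nonlinear codes.
3. A rank obstruction to exact computation need not cause any appreciable loss of accuracy.

This paper overcomes these difficulties. Its lower bounds hold for a scalar plant with identical sensors, for all large $N$, and for both linear and finite-bit nonlinear filters. The contributions are as follows:

1. On suitable directed graphs, four forwarding steps give essentially centralized accuracy at many nodes, while every filter with $l$ steps, message size $b$ and $lb\le N^{1-\varepsilon}$ loses a factor $N^{\delta}$ at almost all of them. With $O(\log N)$ forwarding steps, the degrees can be at most four (**Theorem 1**). Hence the worst-case message size for a subpolynomial loss is $N^{1-o(1)}$ (**Corollary 1**).
2. For a slow random walk, the same loss occurs although forwarding with one step per sample is within a constant factor of the centralized filter (**Theorem 2**).
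3. For every even $D\ge6$, the same loss occurs on a graph of diameter $D$ with up to $3D/2-3$ steps, although $D$ forwarding steps reproduce the centralized filter at every node (**Theorem 3**).

Section II fixes the model. Section III gives the benchmark filters and builds the graphs. Section IV states the main results, Section V works out an example, and Section VI concludes. Proofs are collected in the appendices.

*Notations:* $\|\cdot\|_2$ is the Euclidean or spectral norm, and $\mathbf 1$ is the all-ones vector. For binary vectors, $\oplus$ is addition modulo two and $|v|$ is the number of ones. Symmetric matrices are compared in the semidefinite order.

## II. Preliminaries and Problem Statement

### A. Some Useful Lemmas

**Lemma 1.** Let $\xi$ be a standard Gaussian vector. Let $\Pi$ be a function of $\xi$ that is either affine with values in $\mathbb R^{\bar b}$, or takes at most $2^{\bar b}$ values. Then $E\|E[\xi\mid\Pi]\|_2^2\le2\bar b$.

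This is a standard estimate (compare [10]). Appendix A recalls its proof.

**Lemma 2** [13]. Let $\kappa,\rho\ge1$ be integers. Every connected undirected graph on $N$ nodes has a family of node sets, called clusters, with three properties. Each ball of radius $\rho$ lies in a cluster. Each cluster induces a connected subgraph of radius at most $(2\kappa-1)\rho$. Each node lies in at most $2\kappa N^{1/\kappa}$ clusters.

### B. System Model

The plant and the $N\ge2$ sensors obey
$$x_{k+1}=Ax_k+\omega_k,\qquad y_{i,k}=C_ix_k+\nu_{i,k},$$
where $x_k\in\mathbb R^n$ and $y_{i,k}\in\mathbb R^{r_i}$. Put $r=\sum_i r_i$. The initial state and all noise vectors are independent, zero-mean and Gaussian. The noise covariances are $Q$ and $R_i>0$.

The sensors are the nodes of a directed graph. Write $\operatorname{dist}(j,i)$ for the length of a shortest path from $j$ to $i$, and $D$ for the diameter.

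**Assumption 1.** The graph is strongly connected.

In period $k$, the sensors first measure and then perform $l$ synchronous fusion steps. In each step, one message is sent on every edge. It is computed from the sender's measurements so far and from the messages it received in earlier steps. At the end of the period, node $i$ outputs an estimate $\hat x_{i,k}$, which may be any measurable function of its data. Let $P_{i,k}=E[(\hat x_{i,k}-x_k)(\hat x_{i,k}-x_k)^T]$.

**Definition 1.** For positive integers $l$ and $b$, such a scheme is an *$(l,b)$-filter* if it is of one of two types.

1. *Linear:* every message is a vector in $\mathbb R^b$ that is affine in the sender's data, with deterministic coefficients.
2. *Digital:* every message is a string of $b$ bits. It is an arbitrary measurable function of the sender's data and of an independent random seed shared by all nodes.

The rules may vary with the edge and with time, and may use full knowledge of the graph and the model. Memory and computation are unlimited.

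**Remark 1.** For linear plants, the filters in [1]–[4] are linear with $b=O(n)$, since their covariance and information matrices do not depend on the data. The filter in [5] is linear with $b=O(r)$. Arbitrary nonlinear *real* messages must be excluded, because one real number can encode all measurements.

The lower bounds use only the simplest model.

**Assumption 2.** The state is scalar, $Q>0$, and $C_i=R_i=1$ for all $i$. In particular, $r=N$.

### C. Problem Statement

Let $P_{c,k}$ be the error covariance of the centralized Kalman filter. Define
$$P^*_{i,k}(l)=\operatorname{Cov}\big(x_k\mid y_{j,k'}:\ k'\le k,\ \operatorname{dist}(j,i)\le l(k-k'+1)\big).$$
The conditioning is on all measurements that can reach node $i$ in time. Hence every filter with $l$ steps satisfies $P_{i,k}\ge P^*_{i,k}(l)$. Two questions are addressed:

1. How large must $b$ be for $P_{i,k}$ to stay within a moderate factor of $P^*_{i,k}(l)$ on every graph?
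2. Can additional fusion steps compensate for short messages?

## III. Distributed Filters and Bottlenecks

This section first records what can be achieved. It then bounds the accuracy of nodes behind a small set of edges, and designs graphs on which that bound is strong.

### A. Benchmark Filters

**Proposition 1.** Under Assumption 1, the following hold for all $i$ and $k$.

1. Measurement forwarding is a linear $(l,r)$-filter with $P_{i,k}=P^*_{i,k}(l)$. For $l\ge D$, this equals $P_{c,k}$.
2. Some linear $(2D,n)$-filter has $P_{i,k}=P_{c,k}$.
3. If the graph is undirected and $\kappa=\lceil\log_2N\rceil$, some linear $(8\kappa l,\,4n\kappa(\kappa+1))$-filter has $P_{i,k}\le P^*_{i,k}(l)$.

Appendix B contains the proof. These facts serve only for comparison. Item 1 is the scheme of [6], item 2 is the usual gathering and broadcasting along trees (see [7]), and item 3 is a direct application of [13].

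### B. Estimation Error Behind a Bottleneck

**Definition 2.** Let $\Omega$ be a set of $M$ labels. Suppose that the graph contains disjoint groups $S_s$, $s\in\Omega$, of $g$ nodes each, called *sources*. Let $\mathcal U$ be a set of further nodes, called *users*, and let $B_t\subseteq\Omega$ for each $t\in\mathcal U$. A set $\mathcal E_0$ of $m$ edges is an *$(m,T)$-bottleneck with pattern $(B_t)$* if, for all $s$ and $t$, every walk of length at most $T$ from $S_s$ to $t$ satisfies
$$\text{the walk uses an edge of }\mathcal E_0\iff s\in B_t .$$
The number of nodes that are not sources is denoted by $N_0=N-gM$.

The next result replaces a filter of either type by a single matrix.

**Proposition 2.** Let Assumption 2 hold, and let the graph have an $(m,T)$-bottleneck. Let $1\le\tau\le k$ be an integer with $\tau l\le T$, and suppose that $\tau=1$ or $A=1$. For every $(l,b)$-filter there is a matrix $W\in\mathbb R^{\mathcal U\times\Omega}$ with the following properties, where $I=|\mathcal U|^{-1}\sum_{t,s}W_{ts}$.

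1. $W_{ts}=0$ for $s\notin B_t$, and
$$\frac1{|\mathcal U|}\sum_{t,s}W_{ts}^2\le I.\tag{1}$$
2. For every $H\in\mathbb C^{\mathcal U\times\Omega}$,
$$\Big|\frac1{|\mathcal U|}\sum_{t,s}W_{ts}H_{ts}\Big|^2\le I\,\frac{2m\tau lb}{|\mathcal U|}\,\|H\|_2^2.\tag{2}$$
3. The errors of the users satisfy
$$\frac1{|\mathcal U|}\sum_{t}\frac1{P_{t,k}}\le\frac1{\tau Q}+\tau\Big[N_0+gI+g\max_t|\Omega\setminus B_t|\Big].\tag{3}$$

Appendix C contains the proof.

**Remark 2.** The number $I$ is the average Fisher information that a user receives through the bottleneck, in units of one source group. The proof follows the van Trees argument [14] and, as in [10], expresses Fisher information through a conditional score. The task is now to find a pattern in which $B_t$ contains almost all labels while $I\ll M$.

### C. Design of the Pattern

Fix an integer $h\ge11$. For an integer $p\ge1$, set
$$\mu=e^{-5h},\quad\beta=\mu^2/2,\quad d=hp,\quad\Omega=\{0,1\}^d,\quad M=2^d,\quad K=\lceil2^pe^{\beta d}\rceil .$$
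Given lists of coordinates $J_1,\dots,J_K\in\{1,\dots,d\}^p$, let $\mathcal B$ be the set of $v\in\Omega$ that vanish on all coordinates of at least one list.

**Lemma 3.** The lists can be chosen so that
$$\sum_{v\in\mathcal B}e^{(2|v|-d)/h}\le6e^{\beta d}M,\qquad|\Omega\setminus\mathcal B|\le6e^{-2\beta^2d}M.\tag{4}$$

Appendix D contains the proof. Fix such lists, index the users by $\Omega$, and put
$$B_t=\{s:\ s\oplus t\in\mathcal B\}.\tag{5}$$

Each list partitions $\Omega$ into at most $2^p$ nonempty *cells*, according to the values of its coordinates. This is the bit-sampling hash of Indyk and Motwani [15]. Thus $s\in B_t$ exactly when $s$ and $t$ share a cell. Let $m$ be the total number of cells over all lists. Since $e^{\beta h}\le2$,
$$K\le2M^{2/h},\qquad m\le2M^{3/h}.\tag{6}$$

The following lemma is the core of the paper.

**Lemma 4.** Let $W$ satisfy items 1 and 2 of Proposition 2 for the pattern (5), with $m$ as in (6). If $\tau lb\le M^{1-5/h}$, then $I\le6e^{-\beta d}M$.

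Appendix E contains the proof.

**Remark 3.** The proof groups the entries of $W$ by Hamming distance and studies their generating function on a complex rectangle. The support of $W$ controls the two vertical sides. The message size makes the function exponentially small on the two horizontal sides. The maximum principle then transfers part of this smallness to the origin. Reducing a matrix to a univariate function is in the spirit of Razborov [16], and transferring bounds by complex analysis is in the spirit of Borwein and Erdélyi [17].

### D. Design of the Graphs

Each cell is given one bottleneck edge. Its tail hears the source groups in the cell, and its head feeds the users in the cell. A user therefore hears almost all groups, but it hears those with nearby labels through exponentially many edges. A long return path makes the graph strongly connected.

**Lemma 5.** Let $p$ be the largest integer with $M=2^{hp}\le N^{1-3/h}$. For all large $N$, there is a strongly connected graph on exactly $N$ nodes of each type below. It has an $(m,T)$-bottleneck with pattern (5), $m$ as in (6), and $N_0=O(N^{1-1/h})$.

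1. $T=M$, and every source reaches every user in four hops.
2. $T=M$, all in-degrees and out-degrees are at most four, and every node of $S_s$ reaches $t$ within $6\log_2N$ hops whenever $s\in B_t$.
3. The diameter is a prescribed even constant $D\ge6$, and $T=3D/2-3$.

Appendix F contains the proof.

## IV. Performance Analysis

This section compares arbitrary $(l,b)$-filters with the centralized filter. Throughout, $\varepsilon\in(0,1)$ is fixed, and
$$h=\lceil10/\varepsilon\rceil,\qquad\delta=\beta^2/3=e^{-20h}/12 .$$

### A. Gap to the Centralized Filter

**Theorem 1.** Let Assumption 2 hold with any fixed $A$ and $Q$. For all sufficiently large $N$, there is a strongly connected directed graph on $N$ nodes, with a set $\mathcal U$ of at least $N^{1-\varepsilon}$ nodes, such that the following hold at every time $k\ge1$.

1. Measurement forwarding achieves $P^*_{t,k}(4)\le(1+N^{-\delta})P_{c,k}$ for every $t\in\mathcal U$.
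2. Every $(l,b)$-filter with $lb\le N^{1-\varepsilon}$, linear or digital, satisfies
$$P_{t,k}\ge N^{\delta}P_{c,k}\quad\text{for all but at most }N^{-\delta}|\mathcal U|\text{ nodes }t\in\mathcal U.\tag{7}$$

The graph can be chosen with in-degrees and out-degrees at most four if the four steps in item 1 are replaced by $\lceil6\log_2N\rceil$ steps.

**Corollary 1.** Let Assumption 2 hold with fixed $A$ and $Q$, and let $1\le\Gamma_N=N^{o(1)}$. Let $b_N$ be the least $b$ with the following property. For every strongly connected graph on $N$ nodes and every $l$, some $(l',b)$-filter with $l'\le\Gamma_Nl$ satisfies $P_{i,k}\le\Gamma_NP^*_{i,k}(l)$ for all $i$ and $k$. Then
$$b_N=N^{1-o(1)} .$$

Both statements are proved in Appendix G.

**Remark 4.** In the worst case, the linear message size of [5] and [6] therefore has the right exponent. Accepting a polylogarithmic loss does not change this, and neither does taking polylogarithmically more steps. The second conclusion depends on the graph being directed. By item 3 of Proposition 1, a logarithmic factor in steps reduces the message size on undirected graphs to $O(n\log^2N)$ with no loss.

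### B. Influence of the Fusion Step Number

The next two theorems treat one step per sample and more steps than the diameter.

**Theorem 2.** Let Assumption 2 hold with $A=1$ and $Q=1/N$. For all sufficiently large $N$, there is a strongly connected directed graph on $N$ nodes, with a set $\mathcal U$ of at least $N^{1-\varepsilon}$ nodes, such that the following hold at every $k\ge N$.

1. $P^*_{t,k}(1)\le9P_{c,k}$ for every $t\in\mathcal U$.
2. Every $(l,b)$-filter with $lb\le N^{1-\varepsilon}$ satisfies (7).

**Theorem 3.** Let Assumption 2 hold with fixed $A$ and $Q$, and fix an even $D\ge6$. For all sufficiently large $N$, there is a directed graph of diameter $D$ on $N$ nodes, with a set $\mathcal U$ of at least $N^{1-\varepsilon}$ nodes, on which every $(l,b)$-filter with
$$l\le3D/2-3,\qquad b\le N^{1-\varepsilon}$$
satisfies (7) at every $k\ge1$.

These theorems are also proved in Appendix G.

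**Remark 5.** Theorem 3 includes $l=D$, where forwarding is exactly centralized at every node. The example in [7], which is undirected, rules out exact averaging in $D$ scalar linear steps. On directed graphs, Theorem 3 rules out even an $N^{\delta}$-approximation of the centralized variance, with nearly linear message size and nonlinear coding.

**Remark 6.** The results are asymptotic, and the value of $\delta$ is far too small to matter at practical network sizes. Some dependence on $\varepsilon$ is unavoidable on these graphs, since forwarding the measurements of only $b\le N/2$ sources already gives a ratio $O(N/b)$ on the four-hop graph. The best possible $\delta(\varepsilon)$ is not determined here.

## V. An Example

A simpler pattern shows the effect in closed form. Let $\Omega=\mathbb F_2^p\times\mathbb F_2^p$, so that $M=4^p$. The users are the pairs $t=(t_1,t_2)$ of nonzero vectors. For each $j\in\{1,2\}$ and each $v\ne0$, one bottleneck edge hears the labels with $\langle v,s_j\rangle=1$ and feeds the users with $t_j=v$. Thus $m=2(2^p-1)$. Complete the graph as $\mathcal G(1,M)$ in Appendix F, with $g=p$, and let $p\to\infty$. Then $N_0=o(N)$.

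Each user hears half of the labels once and a quarter of them twice. The remaining quarter reaches it outside the bottleneck. If every edge carries a plain sum, the effective number of sensors at a user after four steps is
$$g\Big(\frac{M^2}{M/2+4\cdot M/4}+\frac M4\Big)=\frac{11}{12}\,gM .$$

To see that longer messages do not help, take $H_{ts}=(-1)^{\langle t_1,s_1\rangle+\langle t_2,s_2\rangle}$. Its rows are orthogonal, so $\|H\|_2^2=M$. Also $\sum_{s\in B_t}(1+H_{ts}/3)^2=2M/3$. Write $1=(1+H_{ts}/3)-H_{ts}/3$, and apply (1) to the first part and (2) to the second, with $\tau=1$ and $l\le M$. This gives
$$\sqrt{I/M}\le\sqrt{2/3}+\tfrac23\sqrt{lb/(2^p-1)} .$$

By (3), every filter with $lb=o(\sqrt M)$ has average user variance at least $(12/11-o(1))P_{c,k}$. Scalar messages attain this ratio, whereas measurement forwarding attains $1+o(1)$.

## VI. Conclusion

This paper showed that, on worst-case directed graphs, near-optimal filtering of a scalar plant by $N$ identical sensors requires messages of size $N^{1-o(1)}$. Any polynomial saving in communication can cause a polynomial loss of accuracy, for linear and for digital filters. It remains to find the exact trade-off between the two exponents and to identify the classes of directed graphs on which short messages suffice.

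## Appendix A: Proof of Lemma 1

If $\Pi$ is affine, $E[\xi\mid\Pi]$ is the orthogonal projection of $\xi$ onto a subspace of dimension at most $\bar b$. Its mean squared norm is at most $\bar b$.

Otherwise, consider a value of $\Pi$ with probability $\rho>0$, and let $\eta$ be the conditional mean of $\xi$ given that value. Jensen's inequality gives
$$e^{\|\eta\|_2^2}\le\rho^{-1}E\,e^{\eta^T\xi}=\rho^{-1}e^{\|\eta\|_2^2/2}.$$
Hence $\|\eta\|_2^2\le2\ln(1/\rho)$. Averaging gives twice the entropy of $\Pi$, which is at most $2\bar b\ln2$. ∎

## Appendix B: Proof of Proposition 1

*Item 1.* Move each measurement of sensor $j$ one hop per step along a shortest-path tree rooted at $j$. In any step, an edge carries at most one sample of each sensor. Each node outputs the conditional mean of the state.

For the other items, note that for any node sets $V_{k'}$, the sums $\sum_{j\in V_{k'}}C_j^TR_j^{-1}y_{j,k'}$ are sufficient statistics for the state trajectory. They give the same conditional covariance as the measurements they contain.

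*Item 2.* Accumulate the sum over all sensors at one node in $D$ steps, and broadcast it in $D$ further steps.

*Item 3.* For $u=0,\dots,\kappa$, apply Lemma 2 with $\rho=2^ul$. Each node lies in at most $4\kappa(\kappa+1)$ clusters in total. In every period, each cluster starts to gather and broadcast its sum along a breadth-first tree. This takes at most $4\kappa2^ul$ steps. Each direction of a tree edge is used at one fixed offset from the start, so it carries at most one $n$-vector per cluster in any step.

For the age $a=k-k'+1$, take $u=\min\{\lceil\log_2a\rceil,\kappa\}$. Some cluster of this scale contains the ball of radius $la$ around $i$. Its sum for time $k'$ reaches $i$ within $4\kappa2^ul\le8\kappa la$ steps, that is, by the end of period $k$. Node $i$ thus holds sufficient statistics for a superset of the measurements defining $P^*_{i,k}(l)$. ∎

## Appendix C: Proof of Proposition 2

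*Step 1: Reduction to one unknown.* Call the periods $k-\tau+1,\dots,k$ the window. Let $\theta=\omega_{k-\tau}+\dots+\omega_{k-1}$, which has variance $\tau Q$. For $0\le k'\le k$, put
$$c_{k'}=\max\{0,k'-k+\tau\}/\tau,\qquad\tilde x_{k'}=x_{k'}-c_{k'}\theta .$$
Since $\tau=1$ or $A=1$, we have $\operatorname{Cov}(x_{k'},\theta)=c_{k'}\tau Q$. Hence the vector $\tilde x$ is independent of $\theta$. Let $\gamma=\|c\|_2^2\le\tau$.

Stack the measurements of sensor $j$ up to time $k$ into a vector $y_j$, and set $\tilde y_j=y_j-\tilde x=\theta c+\nu_j$. Define
$$Y_s=\frac1{\sqrt{g\gamma}}\sum_{j\in S_s}c^T\tilde y_j=\sqrt{g\gamma}\,\theta+\xi_s .$$
The vector $\xi$ is standard Gaussian in $\mathbb R^\Omega$.

Let $Z$ consist of $\tilde x$, the random seed, the vectors $\tilde y_j$ of the $N_0$ nodes that are not sources, and the residuals
$$\tilde y_j-\frac{Y_s}{\sqrt{g\gamma}}\,c=\nu_j-\frac{\xi_s}{\sqrt{g\gamma}}\,c,\qquad j\in S_s .$$
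The residuals are uncorrelated with $\xi$ and $\theta$. Therefore $\xi$ is independent of $(\theta,Z)$. Moreover, $\theta'=\theta-E[\theta\mid Z]$ is Gaussian and independent of $Z$, and its variance $\sigma^2$ satisfies
$$\sigma^{-2}=(\tau Q)^{-1}+\gamma N_0 .$$

A measurement taken by $S_s$ in the window is a function of $Z$ plus a multiple of $Y_s$. All other measurements up to time $k$ are functions of $Z$, and so are all messages sent before the window.

*Step 2: What a user knows.* Number the fusion steps of the window $1,\dots,\tau l$. Let $\Pi$ consist of all messages sent over $\mathcal E_0$ in these steps. Let $\Pi_t$ consist of those sent on an edge $(i,i')$ at a step $u$ with $u+\operatorname{dist}(i',t)\le\tau l$.

Such a message can depend on a window measurement of $S_s$ only if $S_s$ reaches $i$ within $u-1$ hops. This gives a walk of length at most $\tau l\le T$ from $S_s$ to $t$ through $\mathcal E_0$, so $s\in B_t$. Thus $\Pi_t$ is a function of $Z$ and $(Y_s)_{s\in B_t}$.

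Next, start from $\hat x_{t,k}$ and repeatedly replace each window message sent outside $\mathcal E_0$ by the data from which it was computed. What remains consists of functions of $Z$, messages in $\Pi_t$, and measurements of sources that reach $t$ by a walk of length at most $\tau l$ avoiding $\mathcal E_0$. These sources have labels outside $B_t$. Hence the error $x_k-\hat x_{t,k}$ is measurable with respect to
$$\mathcal F_t=\sigma\big(\theta,\ Z,\ \Pi_t,\ (\xi_s)_{s\notin B_t}\big).$$

*Step 3: The error bound.* Define
$$\Lambda=\theta'/\sigma^2-\sqrt{g\gamma}\,\mathbf 1^T\xi,\qquad\psi_t=E[\mathbf 1^T\xi\mid\theta,Z,\Pi_t],\qquad I_t=E\psi_t^2 .$$
The centered Gaussian variable $\Lambda$ is independent of $Z$ and uncorrelated with every $Y_s$. It is therefore independent of $(Z,Y)$, and hence of $\hat x_{t,k}$. Also $E[x_k\Lambda]=1$. If $P_{t,k}$ is finite, it follows that
$$1=E\big[(x_k-\hat x_{t,k})\,E[\Lambda\mid\mathcal F_t]\big].$$

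By Step 2, $(\xi_s)_{s\notin B_t}$ is independent of $(\theta,Z,\Pi_t,(\xi_s)_{s\in B_t})$. Consequently,
$$E[\Lambda\mid\mathcal F_t]=\frac{\theta'}{\sigma^2}-\sqrt{g\gamma}\sum_{s\notin B_t}\xi_s-\sqrt{g\gamma}\,\psi_t .$$
The three terms are orthogonal, by this independence and because $E[\psi_t\mid\theta,Z]=0$. The Cauchy–Schwarz inequality gives
$$1/P_{t,k}\le\sigma^{-2}+g\gamma\big(|\Omega\setminus B_t|+I_t\big).\tag{8}$$
This also holds when $P_{t,k}=\infty$.

*Step 4: The matrix.* Put $W_{ts}=E[\psi_t\xi_s]$. Independence gives $W_{ts}=0$ for $s\notin B_t$. The definition of $\psi_t$ gives $\sum_sW_{ts}=I_t$, so $I$ is the average of the $I_t$. Bessel's inequality for the orthonormal variables $\xi_s$ gives $\sum_sW_{ts}^2\le I_t$. This proves item 1, and averaging (8) proves item 3.

Let $\eta=E[\xi\mid\theta,Z,\Pi]$. Given $(\theta,Z)$, the collection $\Pi$ consists of $m\tau lb$ affine functions of $\xi$ or of $m\tau lb$ bits. Lemma 1 gives $E\|\eta\|_2^2\le2m\tau lb$. Since $\psi_t$ is a function of $(\theta,Z,\Pi)$, we have $W_{ts}=E[\psi_t\eta_s]$. Therefore
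$$\Big|\sum_{t,s}W_{ts}H_{ts}\Big|^2=\Big|\sum_tE[\psi_t(H\eta)_t]\Big|^2\le|\mathcal U|\,I\,\|H\|_2^2\,E\|\eta\|_2^2,$$
which proves item 2. ∎

## Appendix D: Proof of Lemma 3

Choose all entries of all lists independently and uniformly. A vector $v$ vanishes on a given list with probability
$$\rho(v)=\Big(1-\frac{|v|}d\Big)^p=2^{-p}\Big(1-\frac{2|v|-d}d\Big)^p\le2^{-p}e^{-(2|v|-d)/h}.$$
By the union bound, the sum in (4) has expectation at most $K2^{-p}M\le2e^{\beta d}M$.

If $|v|\le d/2+\beta d$, then
$$K\rho(v)\ge e^{\beta d}(1-2\beta)^p\ge e^{\beta d-4\beta p}\ge e^{\beta d/2}\ge2\beta^2d .$$
Such a vector lies outside $\mathcal B$ with probability at most $e^{-K\rho(v)}\le e^{-2\beta^2d}$. By Hoeffding's inequality, at most $e^{-2\beta^2d}M$ vectors have $|v|>d/2+\beta d$. Hence $E|\Omega\setminus\mathcal B|\le2e^{-2\beta^2d}M$.

By Markov's inequality, each bound in (4) fails with probability at most $1/3$. Some choice of lists therefore satisfies both. ∎

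## Appendix E: Proof of Lemma 4

By (1), $I\ge0$, and we may assume $I>0$. For $\zeta=\lambda+\mathrm i\varphi$, define
$$H(\zeta)_{ts}=e^{\zeta(|s\oplus t|-d/2)},\qquad F(\zeta)=\frac1{IM}\Big(\frac1M\sum_{t,s}W_{ts}H(\zeta)_{ts}\Big)^2 .$$
The function $F$ is entire, and $F(0)=I/M$. We bound it on the boundary of the rectangle
$$-\mu\le\lambda\le1/h,\qquad|\varphi|\le\pi/2 .$$
Note that $\mu\le1/h$.

*Vertical sides.* The support condition, (1) and the Cauchy–Schwarz inequality give
$$|F(\zeta)|\le\frac1M\sum_{v\in\mathcal B}e^{\lambda(2|v|-d)} .$$
At $\lambda=1/h$, this is at most $6e^{\beta d}$ by (4). At $\lambda=-\mu$, extending the sum to $\Omega$ gives the bound $(\cosh\mu)^d\le e^{\mu^2d/2}=e^{\beta d}$.

*Horizontal sides.* The matrix $H(\zeta)$ is the $d$-th Kronecker power of
$$\begin{pmatrix}e^{-\zeta/2}&e^{\zeta/2}\\e^{\zeta/2}&e^{-\zeta/2}\end{pmatrix}.$$
The two columns have squared norm $2\cosh\lambda$ and inner product $2\cos\varphi$. At $\varphi=\pm\pi/2$ they are orthogonal, so $\|H(\zeta)\|_2^2=M(\cosh\lambda)^d$.

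By (6) and the hypothesis, $2m\tau lb\le4M^{1-2/h}=4M\cdot4^{-p}$. Since $|\lambda|\le1/h$, inequality (2) yields
$$|F(\zeta)|\le4\cdot4^{-p}e^{d/(2h^2)}=4\cdot4^{-p}e^{p/(2h)}\le4e^{-p}.$$

*The origin.* Put $\alpha=\pi/(\mu+1/h)$ and
$$\chi(\zeta)=\frac{\sin(\alpha(\zeta+\mu))}{\cosh(\alpha\pi/2)},\qquad\operatorname{Re}\chi(\zeta)=\frac{\sin(\alpha(\lambda+\mu))\cosh(\alpha\varphi)}{\cosh(\alpha\pi/2)} .$$
The real part vanishes on the vertical sides and is at most one on the horizontal sides. Thus $|Fe^{p\chi}|\le6e^{\beta d}$ on the whole boundary. By the maximum modulus principle,
$$I/M\le6e^{\beta d-p\chi(0)} .$$

We have $\pi h/2\le\alpha\le\pi h$ and $\alpha\mu\le\pi/2$. Hence
$$\sin(\alpha\mu)\ge2\alpha\mu/\pi\ge h\mu,\qquad\cosh(\alpha\pi/2)\le e^{\pi^2h/2}\le e^{5h}=1/\mu .$$
It follows that $p\chi(0)\ge ph\mu^2=2\beta d$, and so $I/M\le6e^{-\beta d}$. ∎

## Appendix F: Proof of Lemma 5

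A *line* $e$ is an edge $e^-\to e^+$ together with an input set of labels and an output set of users. For each cell, take a *shared* line whose input and output sets are that cell. These edges form $\mathcal E_0$. For each label $s$, take a *private* line with input set $\{s\}$ and output set $\{t:s\notin B_t\}$.

*Types 1 and 3.* For $a\ge1$ and $2\le L\le M$, define a graph $\mathcal G(a,L)$. It has a path $o_{s,1}\to\dots\to o_{s,a}$ for each label $s$, and a path $q_{t,1}\to\dots\to q_{t,a}=t$ for each user $t$. Its *forward* edges are the edges of these paths, the lines, and the following:

- an edge from every node of $S_s$ to $o_{s,1}$;
- an edge $o_{s,a}\to e^-$ for every input $s$ of every line $e$;
- an edge $e^+\to q_{t,1}$ for every output $t$ of every line $e$.

Add a return path $z_1\to\dots\to z_L$. Take $g$ as large as the total of $N$ nodes allows, and call the fewer than $M$ remaining nodes idle. Add an edge to $z_1$ from every $o_{s,a}$, every line endpoint, every $q_{t,j}$ and every idle node. Add an edge from $z_L$ to every other node except the $q_{t,j}$ with $j\ge2$.

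Every node reaches $z_L$ and is reached from it, so the graph is strongly connected. For fixed $a$, we have $N_0=O(M)$.

Every source reaches every user along forward edges. Each such walk has length $2a+2$ and uses exactly one line. This line is shared if $s\in B_t$, and private otherwise.

Any other walk from a source to a user traverses the return path. It needs at least $a+1$ hops to reach $z_1$, then $L-1$ hops to reach $z_L$, and at least $a$ more to reach a user. Hence $\mathcal E_0$ is an $(m,T)$-bottleneck for every $T\le2a+L-1$.

The graph $\mathcal G(1,M)$ is of type 1. For type 3, take $a=D/2-1$ and $L=a+1$, so that $T=3a=3D/2-3$.

To check the diameter, note that every node reaches $z_L$ within $2a+1$ hops. It therefore reaches every node outside the $q$-paths within $D$ hops. Sources and $o$-nodes reach all $q$-nodes within $D$ forward hops. Every other node reaches $z_L$ within $a+1$ hops, and hence all $q$-nodes within $2a+1$ hops. Finally, the distance from a source to a user is exactly $D$, because $3a+1\ge2a+2$.

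*Type 2.* Start with one root for each group $S_s$, the shared lines, the users and a return path. Join the root of $S_s$ to $e^-$ for every input $s$ of $e$, and join $e^+$ to every output of $e$. Join every user to $z_1$, and $z_L$ to every root.

Wherever a node has more than two outgoing edges, route them through a balanced binary tree of new nodes directed away from it. Treat incoming edges in the same way, with the tree directed toward the node. Each label lies in $K$ cells, so this adds $O(MK)$ nodes. By (6),
$$MK\le2M^{1+2/h}\le2N^{1-1/h}.$$

Grow each root into a balanced binary tree $S_s$ of $g$ nodes, with edges in both directions. Choose $g$ and $L\in[M,2M)$ so that there are exactly $N$ nodes. The graph is strongly connected, and its in-degrees and out-degrees are at most four.

A walk of length at most $M$ from $S_s$ to $t$ cannot traverse the return path. It therefore uses the line of a cell containing both $s$ and $t$, and Definition 2 holds with $T=M$. If $s\in B_t$, every node of $S_s$ reaches $t$ through one line and five trees, each of depth at most $\log_2N+1$. For large $N$, this takes at most $6\log_2N$ hops. ∎

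## Appendix G: Proof of Theorems 1–3 and Corollary 1

Take a graph from Lemma 5, with $\mathcal U$ its set of users. Since $M>2^{-h}N^{1-3/h}$ and $h\ge11$, for large $N$ we have
$$|\mathcal U|=M\ge N^{1-\varepsilon},\qquad M^{1-5/h}\ge N^{1-9/h},\qquad d\ge\ln N .$$

Suppose that the hypotheses of Proposition 2 hold and that $\tau lb\le N^{1-9/h}$. Lemmas 3 and 4 give
$$N_0+gI+g|\Omega\setminus\mathcal B|\le N_0+12Ne^{-2\beta^2d}\le13N^{1-2\beta^2}.$$
For $k\ge1$, the centralized prediction variance is at least $Q$, so
$$(N+1/Q)^{-1}\le P_{c,k}\le1/N.\tag{9}$$
Combining these bounds with (3) yields
$$\frac1M\sum_{t\in\mathcal U}\frac{P_{c,k}}{P_{t,k}}\le\frac1{\tau QN}+13\tau N^{-2\beta^2}.\tag{10}$$
Whenever the right-hand side is at most $N^{-2\delta}$, Markov's inequality gives (7).

*Theorem 1.* Use type 1, or type 2 for bounded degrees, and take $\tau=1$. We have $lb\le N^{1-10/h}$ and $l\le M=T$. The right-hand side of (10) is $O(N^{-2\beta^2})$, which is at most $N^{-2\delta}$ for large $N$. This proves item 2.

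With the stated number of steps, forwarding delivers at least $g|\mathcal B|\ge N-7N^{1-2\beta^2}$ current measurements to every user. Averaging them and using (9) gives a variance ratio of at most
$$\frac{N+1/Q}{N-7N^{1-2\beta^2}}\le1+N^{-\delta}.$$
This proves item 1.

*Theorem 2.* Use type 1 and $\tau=\lceil N^{\beta^2}\rceil\le N^{1/h}$. Then $\tau\le k$ and $\tau lb\le N^{1-9/h}\le T$. The right-hand side of (10) is at most $27N^{-\beta^2}\le N^{-2\delta}$, which proves item 2.

With one step per period, every user receives all source measurements of time $k-3$ by time $k$. Their average estimates $x_k$ with variance $1/(N-N_0)+3/N\le9/(2N)$. By (9), $P_{c,k}\ge1/(2N)$, which proves item 1.

*Theorem 3.* Use type 3 and $\tau=1$. Then $l\le T$, and $lb\le(3D/2)N^{1-10/h}\le N^{1-9/h}$ for large $N$. Inequality (10) gives (7) as before.

*Corollary 1.* Proposition 1 gives $b_N\le N$. Suppose that $b_N\le N^{1-2\varepsilon}$ for some $\varepsilon\in(0,1/2)$ and infinitely many $N$. Apply the definition of $b_N$ to the graph of Theorem 1, with $l=4$. For large such $N$, the resulting filter has $l'b_N\le4\Gamma_NN^{1-2\varepsilon}\le N^{1-\varepsilon}$. At every user, it satisfies $P_{t,k}\le2\Gamma_NP_{c,k}<N^{\delta}P_{c,k}$. This contradicts (7). ∎
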